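# The cost of feedback in inferring sparse gene regulatory networks from one phenotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many knockout experiments are needed to infer a gene regulatory network when one phenotype is measured without noise and only the path blocking assumption is used. The network has $n$ genes, each with at most $d$ targets, and experiments are run in rounds. For fixed $d\ge3$, we construct networks with feedback loops on which any procedure with $n^{o(1)}$ rounds needs $n^{d-o(1)}$ experiments to find even one target of a given gene. The exponent is sharp: three rounds and $O(n^d)$ experiments find all identifiable targets of that gene with probability at least $9/10$. For acyclic networks, $O(d\log n)$ rounds and $O(dn^5\log^2n)$ experiments find all identifiable edges with the same probability. Thus, for a suitable polynomial budget and large fixed $d$, feedback raises the number of rounds from logarithmic to polynomial.

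**Keywords.** Gene regulatory network; Path blocking; Feedback; Adaptivity; Lower bound.

**Frequently used abbreviations.** GRN: gene regulatory network. DAG: directed acyclic graph. PB: path blocking.

## 1. Introduction

Geneticists often order genes without measuring their expression. If knocking out one gene masks the effect of knocking out another, then the second gene is taken to act through the first [1]. Wang and Wang [2] formalized this reasoning as the path blocking property, and determined which edges of a gene regulatory network (GRN) it identifies from one phenotype. Their method allows feedback loops. It identifies at least one edge from each gene that affects the phenotype.

That method takes the results of all combinations of knockouts as its input. Its authors note that data requirements may grow exponentially, and suggest sparsity as a remedy. If each gene has at most $d$ targets, then it is indeed enough to test each gene against all sets of at most $d$ other genes. This costs on the order of $n^d$ experiments per gene.

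The question of this paper is whether this exhaustive screen can be improved. There are two natural ways to try: knock out many genes at once, as in group testing, or design later rounds of experiments from earlier results.

We prove that for fixed $d\ge3$, the two together cannot lower the exponent $d$ for a given gene, unless the number of rounds is a positive power of $n$. The obstacle is feedback. For a directed acyclic graph (DAG), $O(d\log n)$ rounds give an exponent that does not depend on $d$.

Section 2 gives the setup, and Section 3 summarizes the results. Section 4 describes earlier work and the tools taken from it. Section 5 contains the new results and their proofs. Section 6 discusses limitations. Readers who only want the conclusions can stop after Section 3.

## 2. Mathematical background and setup

### 2.1 Experiments and the path blocking property

A GRN is a directed graph on a set of genes $\mathcal V=\{V_1,\dots,V_n\}$ and a phenotype $V_0$, where $n\ge 3$. No edge starts from $V_0$, and every gene has a path to $V_0$. If $u\to v$, then $v$ is a **child** (target) of $u$, and $u$ is a **parent** of $v$. A set $S$ of genes **blocks** a gene $v\notin S$ if every path from $v$ to $V_0$ meets $S$.

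An **experiment** knocks out a set $S\subseteq\mathcal V$ of any size and returns a real number $y(S)$. Genes in $S$ are **dead**, and the others are **live**. A set or a path is live if all its genes are live. The only assumption on the unknown function $y$ is **path blocking (PB)**: for $v\notin S$,
$$y(S\cup\{v\})=y(S)\quad\Longleftrightarrow\quad S\text{ blocks }v .$$

An **$r$-round procedure** performs $r$ batches of experiments. Each batch may depend on earlier batches and on random choices. Computation is unrestricted.

For $L\subseteq\mathcal V$, let $A(L)$ be the set of genes that have a path to $V_0$ whose intermediate genes all lie in $L$. We call $A(L)$ the **profile** of $L$. By PB, it can be measured in one round with $n+1$ experiments: use the live set $L$ and the $n$ live sets that differ from it in one gene.

Put $C(L)=L\cap A(L)$, and call $L$ **connected** if $C(L)=L$. The set $C(L)$ is always connected, and $A(C(L))=A(L)$. For connected $R$,
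$$A(R)=\{w\in\mathcal V: w\text{ has a child in }R\cup\{V_0\}\}.\tag{1}$$

### 2.2 Identifiable edges

Following [2], an edge is **identifiable** if it belongs to every GRN with the same blocking relations. A path $w_k\to\cdots\to w_1\to w_0=V_0$ is **shortcut-free** if there is no edge $w_j\to w_i$ with $i<j-1$.

The next lemma is elementary, and we do not claim it as new. Compare [2, Proposition 1] and the node-search antimatroids of [3].

**Lemma 1.**

1. An edge is identifiable if and only if it is the first edge of a shortcut-free path.
2. If $R$ is connected, $v\in A(R)\setminus R$, and $w\in A(R\cup\{v\})\setminus A(R)$, then $w\to v$ is an identifiable edge.
3. If $u\to V_0$, then this is the only identifiable edge from $u$. Otherwise, the set $K(u)$ of endpoints of identifiable edges from $u$ is a minimal set that blocks $u$.

*Proof.* (1) A shortest path avoiding a given set is shortcut-free, and so are its tails. Thus keeping only the first edges of shortcut-free paths preserves all blocking relations, and no other edge is identifiable.

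Conversely, take a shortcut-free path as above. If $k=1$, then $w_1\in A(\emptyset)$ forces its edge. If $k\ge2$, then $R=\{w_1,\dots,w_{k-2}\}$ and $R\cup\{w_{k-1}\}$ are connected, and $w_k\in A(R\cup\{w_{k-1}\})\setminus A(R)$. These facts depend only on the blocking relations. By Eq. (1), they force $w_k\to w_{k-1}$.

(2) By Eq. (1), $w\to v$ is an edge, and $w$ has no child in $R\cup\{V_0\}$. Continue with a shortest path from $v$ through $R$. The result is shortcut-free.

(3) The first claim follows from part 1. A shortest path from $u$ avoiding $K(u)$ would begin with an identifiable edge, so $K(u)$ blocks $u$. Each gene of $K(u)$ lies on a shortcut-free path from $u$ that avoids the others, so $K(u)$ is minimal. ∎

## 3. Inferring GRN structure with different numbers of rounds

We consider two tasks. The **one-gene task** is to list the identifiable edges from a given gene. The **whole-network task** is to list all identifiable edges. Table 1 summarizes the numbers of experiments.

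| Networks | Rounds | One-gene task | Whole-network task |
|---|---|---|---|
| Cycles allowed | $3\le r\le n^{o(1)}$ | $n^{d-o(1)}$ necessary, $O(n^d)$ sufficient | $n^{d-o(1)}$ necessary, $O(n^{d+1})$ sufficient |
| DAG | $O(d\log n)$ | $O(dn^4\log^2n)$ sufficient | $O(dn^5\log^2n)$ sufficient |
| Cycles allowed | $O(d\sqrt n)$ | $n^{O(1)}$ sufficient | $n^{O(1)}$ sufficient |

*Table 1. Each gene has at most $d$ children, and the required success probability is $9/10$. In the first row, $d\ge3$ is fixed. In the last row, the exponent does not depend on $d$.*

The first row is proved in Propositions 1 and 2, and the second in Proposition 3. The third follows from a known result (Subsection 4.2).

The precise lower bound, for all $d\ge 3$ and $r\ge1$, is
$$\left(\frac{c\,n}{(rd\ln n)^8}\right)^{d}$$
experiments whenever the base is at least $1$. Here $c>0$ is an absolute constant. The bound holds even if each gene also has at most $2d$ parents.

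In particular, for fixed $d\ge 3$ and $0<a<d$, a budget of $n^a$ experiments forces
$$r\ge n^{(1-a/d)/8-o(1)}.$$
For example, take $d=12$ and $n^6$ experiments. A whole DAG can be inferred in $O(\log n)$ rounds. With feedback, finding one child of one gene can take $n^{1/16-o(1)}$ rounds.

## 4. Existing related mathematical results

### 4.1 Learning a hidden network with queries

The closest query model is that of Angluin, Aspnes and Reyzin [4]. They learn an independent cascade network from one output with $O(n^2)$ adaptive queries, which can activate as well as suppress vertices. Their procedure is not restricted to few rounds.

Choo and Shiragur [5] determine a trade-off between rounds and interventions for orienting a causal DAG whose variables are all observed. Harviainen and Parviainen [6] learn an undirected graph of maximum degree $\Delta$ in one round of $O(\Delta^2\log n)$ random queries, each returning all components of an induced subgraph. Proposition 1 shows that such random pooling has no counterpart in our setting.

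### 4.2 Use parallel search to find a path

Karp, Upfal and Wigderson [7] proved lower bounds on rounds by hiding a random partition whose parts have staggered thresholds, so that each round exposes one part. Our lower bound follows this plan. The new ingredient is a network of bounded degree whose blocking relations behave in this way.

They also proved an upper bound. Suppose a nonempty family of subsets of an $n$-element set is closed under taking subsets and is given by a membership oracle. Then a randomized algorithm finds a maximal member in $O(\sqrt n)$ expected rounds, with polynomially many queries per round.

This gives the last row of Table 1. Let $K$ be the part of $K(u)$ found so far, and suppose $K$ does not block $u$. Apply the algorithm to the sets $S\subseteq\mathcal V\setminus(K\cup\{u\})$ for which $S\cup K$ does not block $u$. For a maximal $S$, the live genes form a shortcut-free path from $u$. Deleting its genes one at a time and measuring profiles orders the path, which gives a new identifiable edge from $u$. At most $d$ such searches are needed. To treat all genes together, run $O(\log n)$ independent copies of each search in parallel, each stopped at twice the bound on its expected length.

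### 4.3 Use series and parallel connections to sharpen a threshold

We use the amplification method of Moore and Shannon [8], with the recursion that Valiant [9] used in dual form. Suppose four components work independently with probability $x$. Two parallel rows, each with two components in series, work with probability
$$f(x)=2x^2-x^4 .$$
This function increases on $[0,1]$ and fixes $\xi=(\sqrt5-1)/2$. Write $f^h$ for its $h$-th iterate.

**Lemma 2.** Let $r\ge1$, $m\ge2$, and
$$h=\lceil\log_{3/2}r\rceil+1+\lceil\log_2(8\ln m)\rceil .$$
If $0\le x\le\xi^{1+1/(2r)}$, then $f^h(x)\le1/(2m)$. Moreover, $r\le4^h=O(r^{7/2}\ln^2m)$.

*Proof.* Bernoulli's inequality and $\xi(1-\xi)=2\xi-1$ give $\xi-x\ge(\xi-\frac12)/r$. On $[\frac12,\xi]$ we have $f'\ge\frac32$. Thus after $\lceil\log_{3/2}r\rceil$ steps the value is at most $\frac12$, and after one more it is at most $\frac7{16}$. Since $2f(x)\le(2x)^2$, the remaining steps give $2f^h(x)\le(7/8)^{8\ln m}\le1/m$. The last claim follows from $1<\log_{3/2}4<7/2$. ∎

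## 5. Novel related mathematical results

### 5.1 Use feedback to hide GRN structure

**Proposition 1.** There is an absolute constant $c>0$ with the following property. Let $d\ge3$ and $r\ge1$, and suppose
$$X=\frac{c\,n}{(rd\ln n)^8}\ge1 .$$
Fix a gene $u$ and an $r$-round procedure that performs at most $X^d$ experiments and outputs one vertex. Then there are a GRN and a phenotype function satisfying PB for which the output is a child of $u$ with probability at most $1/10$. In this GRN, every gene has at most $d$ children and at most $2d$ parents.

The network is a chain of levels, and levels nearer to $V_0$ are more fragile. A large knockout among the unexplored genes breaks the nearest unexplored level, which masks everything behind it. A small knockout causes only local damage behind that level. Feedback conceals this damage by giving each gene a detour to the beginning of the chain. Either way, a round exposes at most one new level.

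#### The network

Let $m=\lceil7d\ln n\rceil$, take $h$ from Lemma 2, and put
$$b=4^h+2dm=O(r^{7/2}m^2),\qquad M=18drm^2b=O(r^{9/2}m^5).$$
If $c$ is small enough, then $X\ge1$ implies $n\ge2Mb$. Let $\ell$ be the largest multiple of $r$ that is at most $n/M$. Since $r\le b$,
$$\ell\ge \frac n{2M}\ge b.\tag{2}$$
For $t=1,\dots,r+1$, put $\ell_t=\ell+(r+1-t)\ell/r$. These lengths decrease from $2\ell$ to $\ell$, and $\ell_t/\ell_{t+1}\ge1+1/(2r)$.

We first build an acyclic **backbone** from the following parts.

- A **module** of order $0$ in level $t$ is a path of $\ell_t$ genes, called a **strand**. A module of order $i+1$ has a new entry gene and a new exit gene, joined by two parallel branches. Each branch consists of two modules of order $i$ in series. From now on, all modules have order $h$. Each has $4^h$ strands and fewer than $4^h$ other genes.

- A **switch** has genes $(i,j)$ in $m$ rows and $dm$ columns. For $j<dm$, gene $(i,j)$ has edges to $(i,j+1)$ and $(i+1,j+1)$, with rows counted modulo $m$. The columns are divided into $d$ **sections** of $m$ consecutive columns. Within a section, each gene of the first column has a path to each gene of the last column.

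- A **stage** is a switch followed by $m$ modules. The last gene of row $i$ has an edge to the entry of module $i$. The exit of module $i$ has an edge to the first gene of row $i$ in the next stage, or to $V_0$ if there is no next stage.

- A **level** consists of $m$ consecutive stages.

The backbone is
$$\text{level }r+1\longrightarrow\text{level }r\longrightarrow\cdots\longrightarrow\text{level }1\longrightarrow V_0 .$$
It has $N\le6rm^2b\ell$ genes, each with at most two parents and two children. Let $Z$ consist of the first genes of rows $1,\dots,d$ in the first switch of the backbone.

Next we add the feedback. For each level, take a balanced binary tree whose leaves correspond to the backbone genes of that level. Join the $r+1$ roots by one more balanced binary tree.

Replace each node of the combined tree by a **bundle** of $d$ genes. The root bundle is $Z$, and all other bundles consist of new genes. Every gene of a bundle other than $Z$ has edges to all $d$ genes of the next bundle on the way to $Z$. A route to $Z$ contains at most $2\lceil\log_2n\rceil+1\le m$ bundles. The bundles in the tree of level $t$ belong to level $t$, and the remaining bundles belong to level $r+1$.

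For a backbone gene $x$, let $B(x)$ be its leaf bundle. Add edges from $x$ into $B(x)$ until $x$ has exactly $d$ children. At least one edge is added, since $d\ge3$.

We have used at most $(2d+1)N<M\ell\le n$ genes. The remaining genes form a path ending at $u$, and $u$ has edges to all genes of one leaf bundle in level $r+1$. Every gene now has a path to $V_0$, at most $d$ children, and at most $2d$ parents.

The names of the genes on the path ending at $u$ are fixed. All other names are assigned to positions by a uniformly random bijection.

#### The phenotype

Define the set of unmasked knockouts and the phenotype by
$$E(S)=\{x\in S: S\setminus\{x\}\text{ does not block }x\},\qquad y(S)=\sum_{V_i\in E(S)}2^i .$$
Thus knockouts have additive effects unless they are masked, and measuring $y(S)$ is equivalent to learning $E(S)$.

This function satisfies PB. If $S$ does not block $v\notin S$, then $v\in E(S\cup\{v\})\setminus E(S)$. If $S$ blocks $v$, then $v\notin E(S\cup\{v\})$, and no path that witnesses membership in $E(S)$ passes through $v$. Hence $E(S\cup\{v\})=E(S)$.

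#### What one experiment reveals

Fix $t\in\{1,\dots,r\}$. Genes in levels $t+1,\dots,r+1$ are **upper**. All other genes, including $u$, are **lower**. Edges between the two parts have a simple form:

- An edge from an upper gene to a lower gene ends in the first column of the first switch of level $t$.
- A lower gene with an upper child has edges to all genes of one upper bundle. At most $r+1$ upper bundles arise in this way.

Call $S$ **open** if a live backbone path leads from that first column to $V_0$. Let $S^-$ be the set of lower genes in $S$, and define
$$E_t(S)=\begin{cases}E(S^-)\cup(S\setminus S^-),&\text{if }S\text{ is open},\\ E(S^-),&\text{otherwise.}\end{cases}$$
The set $E_t(S)$ depends only on $S$ and on the assignment of names to levels $1,\dots,t$. We show that it is almost always the true answer.

A module is **passable** if it contains a live path from entry to exit. A bundle is **clear** if every bundle on its route to $Z$, including itself but excluding $Z$, contains a live gene. We say that an upper gene $x$ is **at risk** in the following cases.

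- The gene $x$ is outside the backbone, and the bundle after its own is not clear.
- The gene $x$ is in the backbone, and either $B(x)$ is not clear or $B(x')$ is not clear for some backbone child $x'$ of $x$.
- The gene $x$ is in the backbone, all its children in $B(x)$ are dead, and each backbone child $x'$ is dead or has all its children in $B(x')$ dead.

Consider five conditions on $S$.

(a) In every upper stage, there is an $i$ such that module $i$ is passable and row $i$ is live in both adjacent switches.

(b) Every switch in levels $t,\dots,r+1$ has a live section.

(c) One of rows $1,\dots,d$ in the first switch of the backbone is live.

(d) Every upper bundle that receives an edge from a lower gene is clear.

(e) No dead upper gene is at risk.

**Lemma 3.** If $S$ is not open, or if (a)–(e) hold, then $E(S)=E_t(S)$.

*Proof.* In all cases, $E(S)\cap S^-\subseteq E(S^-)$.

Suppose $S$ is not open. Consider a path to $V_0$ that contains an upper gene, and take its tail after the last upper gene. This tail starts in the first column of level $t$. It stays in the backbone, because a path can leave the feedback tree only through $Z$, which is upper. Since $S$ is not open, the tail meets $S^-$. Hence $E(S)$ has no upper gene, and every path that witnesses membership in $E(S^-)$ uses only lower genes. Therefore $E(S)=E(S^-)$.

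Now suppose $S$ is open and (a)–(e) hold. We construct a live path $\Pi$ from some $z\in Z$ to $V_0$. Start on the row given by (c). In each upper switch, follow the current row to a live section, and cross there to the row given by (a). Follow that row and pass through its module, arriving on a live row of the next switch. In the first switch of level $t$, use the live section to join the path that shows $S$ is open. This gives $\Pi$.

A gene with edges to all of a clear bundle can reach $z$ through live genes and then follow $\Pi$. Suppose $x\in E(S^-)$, and its witnessing path enters the upper part. By (d), we can reroute the path from that point through live genes to $z$. Thus $E(S^-)\subseteq E(S)$.

Finally, let $x$ be a dead upper gene. By (e), it is not at risk. If $x$ is outside the backbone, then it has edges to all of a clear bundle. If $x$ is in the backbone, then it reaches a live gene of a clear leaf bundle, either directly or through a live backbone child. In both cases $x$ reaches $z$ through live genes, so $x\in E(S)$. ∎

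**Lemma 4.** Fix $S$ and the assignment of names to levels $1,\dots,t-1$. Over the rest of the assignment,
$$\mathbb P[E(S)\ne E_t(S)]\le\varepsilon:=\frac{6rm^{2d+1}+8mM}{\ell^{d}} .$$

*Proof.* Suppose levels $t,\dots,r+1$ have $n'$ positions, and $S$ contains $j$ of the unassigned names. The dead positions in these levels form a uniformly random $j$-element set. Put $\theta=j/n'$. We use two standard facts.

- Any $k$ given positions are all dead with probability at most $\theta^k$.
- The probability of any event is at most $n+1$ times its probability in the *independent model*, where each position is dead independently with probability $\theta$. This holds because $j$ is a most likely number of dead positions in that model.

Define $\theta_t$ by $(1-\theta_t)^{\ell_{t+1}}=\xi$. Since $\xi>1/e$, we have $\theta_t<1/\ell$.

*Case 1: $\theta\ge\theta_t$.* In the independent model, a strand of level $t$ is live with probability at most $\xi^{\ell_t/\ell_{t+1}}\le\xi^{1+1/(2r)}$. By Lemma 2, a module of level $t$ is passable with probability at most $1/(2m)$. Thus a stage of this level has a passable module with probability at most $1/2$. For $S$ to be open, all $m$ stages must have one. Therefore
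$$\mathbb P[S\text{ is open}]\le(n+1)2^{-m}\le n^{-d}\le\varepsilon ,$$
and Lemma 3 applies.

*Case 2: $\theta<\theta_t$.* We bound the probability that each of (a)–(e) fails. All positions involved lie in levels $t,\dots,r+1$.

For (a), fix an upper stage and an index $i$, and use the independent model. Each strand is live with probability at least $\xi$. The two rows and the genes of the module outside its strands number at most $b\le\ell_{t+1}$, so they are all live with probability at least $\xi$. Thus $i$ satisfies (a) with probability at least $\xi f^h(\xi)=\xi^2>1/3$. Different indices use disjoint positions, and there are at most $n$ stages. Hence, in the actual model, (a) fails with probability at most $n(n+1)(2/3)^m\le n^{-d}$.

For (b), there are at most $2rm$ switches, each with $d$ sections of $m^2$ genes. The failure probability is at most $2rm(m^2\theta)^d$.

For (c), it is at most $(dm\theta)^d\le(m^2\theta)^d$.

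For (d), a given bundle fails to be clear with probability at most $m\theta^d$. The failure probability is at most $2rm\theta^d$.

For (e), fix an upper gene $x$. In the first two ways of being at risk, one of at most $3m$ bundles, none containing $x$, is entirely dead. The probability that this happens and $x$ is dead is at most $3m\theta^{d+1}$.

For the third way, suppose $x$ has $k\le2$ backbone children. For each such child $x'$, fix one child of $x'$ in $B(x')$. Then $x$, its $d-k$ children in $B(x)$, and one gene from each of $k$ disjoint pairs must be dead. This has probability at most $4\theta^{d+1}$. By Eq. (2), condition (e) fails with probability at most
$$n(3m+4)\ell^{-d-1}\le8mM\ell^{-d}.$$

The five bounds sum to at most $\varepsilon$, and Lemma 3 applies. ∎

*Proof of Proposition 1.* Put $\kappa=(6rm)^{1/3}m^2+(8mM)^{1/3}=O(r^2m^3)$. Since $d\ge3$, Eq. (2) gives
$$\varepsilon\le(\kappa/\ell)^d\le(2M\kappa/n)^d .$$
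Also $M\kappa=O((rm)^8)$. For small enough $c$, it follows that $\varepsilon\le(3X)^{-d}\le X^{-d}/27$.

Fix the random choices of the procedure. Consider a simulated run in which every experiment $S$ of round $t$ is answered according to $E_t(S)$. If these answers fit no GRN, let the procedure continue in any fixed way within its budget.

In this run, the experiments of round $t$ depend only on the assignment to levels $1,\dots,t-1$. Condition on that assignment, apply Lemma 4 to each experiment, and sum over the rounds. The probability that some simulated answer is wrong is at most $X^d\varepsilon\le1/27$. If no answer is wrong, then the real and simulated runs coincide.

The simulated output depends only on the assignment to levels $1,\dots,r$. Given this assignment, the children of $u$ are a uniformly random set of $d$ genes of level $r+1$, which has at least $m^2$ genes. Thus the real procedure succeeds with probability at most $1/27+d/m^2<1/10$. Average over the random choices of the procedure. Then some assignment of names has success probability at most $1/10$. ∎

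### 5.2 Use small knockouts to match the lower bound

**Proposition 2.** Assume PB holds and each gene has at most $d$ children, where $d\ge2$.

1. One round with $O(n^{d+1})$ experiments solves the whole-network task.
2. Three rounds with $O(n^d)$ experiments solve the one-gene task with probability at least $9/10$.

Neither procedure knocks out more than $d+1$ genes at once.

*Proof.* (1) Perform all knockouts of at most $d+1$ genes. This gives the blocking relations for all sets of size at most $d$. Suppose two GRNs $G,G'$ satisfy the degree bound and agree on these relations. We show $A_G(L)\subseteq A_{G'}(L)$ by induction on the length of a witnessing path.

Consider such a path from $w$ in $G$. By induction, its intermediate genes lie in $C_{G'}(L)$. If $w\notin A_{G'}(L)$, then by Eq. (1) the children of $w$ in $G'$ include neither these genes nor $V_0$. They form a set of size at most $d$ that blocks $w$ in $G'$ but not in $G$, a contradiction. By symmetry, $G$ and $G'$ have the same blocking relations, and hence the same identifiable edges.

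(2) In the first round, test every set of at most $d$ other genes against the given gene $u$. If none blocks $u$, then $u\to V_0$, and we are done. Otherwise we obtain the list $\mathcal B$ of minimal blocking sets of size at most $d$. It has at most $n^d$ members and contains $K(u)$.

For $S,T\in\mathcal B$, write $S\preceq T$ if every path from a gene of $S$ to $V_0$ meets $T$. Equivalently, $S\cap C(\mathcal V\setminus T)=\emptyset$. Thus one profile determines all $S$ with $S\preceq T$.

This relation is reflexive and transitive. It is also antisymmetric. Suppose $S\preceq T\preceq S$ and $v\in S$. By minimality, some path from $u$ to $V_0$ meets $S$ only at $v$. Its tail from $v$ meets $T$ at a gene $w$, and its tail from $w$ meets $S$. So $w=v$, and $S\subseteq T$. By symmetry, $S=T$.

Every set that blocks $u$ meets all paths from children of $u$ to $V_0$. Hence $K(u)$ is the least element of $\mathcal B$.

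In the second round, sample $n^{d-1}$ members $T\in\mathcal B$ independently and uniformly, and measure the profiles of their complements. Keep those $S$ with $S\preceq T$ for every sampled $T$. If more than $3n$ sets are kept, then the sample missed the first $3n$ members of a fixed linear extension of $\preceq$. This has probability at most $e^{-3}<1/10$, and in that case we give up.

In the third round, measure the profiles of the complements of all kept sets. Output the least of these sets, which is $K(u)$. ∎

### 5.3 Use random pooling to infer a DAG in few rounds

In a DAG, any choice of one edge from each gene gives a tree leading to $V_0$. We build such a tree by merging smaller trees in parallel, as in Borůvka's spanning tree algorithm. Each known tree is knocked out as a unit, with a probability that decays exponentially in its size. With this choice, merging trees never makes a gene more likely to lose all its children.

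**Proposition 3.** Assume PB holds, the GRN is a DAG, and each gene has at most $d\le n$ children. In $O(d\log n)$ rounds and with probability at least $9/10$, the one-gene task can be solved with $O(dn^4\log^2n)$ experiments, and the whole-network task with $O(dn^5\log^2n)$ experiments.

*Proof.* We first describe a subroutine. Given $K\subseteq\mathcal V$, it measures $W=C(\mathcal V\setminus K)$. It then finds one identifiable edge from each gene of $W$ into $W\cup\{V_0\}$. All sets whose profiles are measured after that lie in $W$, and we ignore children outside $W\cup\{V_0\}$.

**Trees and weights.** We keep at most one found edge from each gene. Since the GRN is acyclic, these edges partition $W\cup\{V_0\}$ into trees. Each tree leads either to $V_0$ or to a gene with no found edge, called its **head**.

A tree is a **target tree** of a head $w$ if it contains a child of $w$. Let $\omega(w)=\infty$ if the tree of $V_0$ is a target tree of $w$. Otherwise, let $\omega(w)$ be the total size of the target trees of $w$. Initially all weights are at least $1$, and merging trees never decreases a weight.

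**One phase.** We run a phase for each $D=1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$. At its start, every head has weight at least $D$. Its purpose is to find an edge from each head of weight less than $2D$.

In the first round of the phase, sample $\lceil8n^2\ln(10n^4)\rceil$ live sets $L$ and measure their profiles. In each sample, the tree of $V_0$ is live. Every other tree $T$ is entirely dead with probability $(2n)^{-|T|/D}$ and entirely live otherwise, independently of the others.

In the second round, consider each sample $L$ and each dead tree $T$ whose head is in $A(L)$. List $T$ as $v_1,\dots,v_k$, starting with the head and placing each gene after its found child. Measure the profiles of the connected sets
$$R_j=C(L)\cup\{v_1,\dots,v_j\},\qquad j=1,\dots,k .$$
For $R_0=C(L)$, the profile is already known. Whenever a head $w$ lies in $A(R_j)\setminus A(R_{j-1})$, Lemma 1 gives the identifiable edge $w\to v_j$. At the end of the phase, add one such edge for each head that has one.

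**Success of a phase.** Fix a head $w$ with $\omega(w)<2D$, and order the vertices so that children precede parents. Among the target trees of $w$, let $T$ have the earliest head, and call that head $x$. In one sample, all target trees of $w$ are dead with probability
$$(2n)^{-\omega(w)/D}>\frac1{4n^2}.$$

Consider any head $x'$ that is not later than $x$. Its target trees lead to $V_0$ or to heads strictly earlier than $x$. Thus none of them is a target tree of $w$, and their states are independent of the event above. They are all dead with probability at most $1/(2n)$.

Therefore, with conditional probability at least $1/2$, every such $x'$ has a live target tree. Induction along the order then shows that all these heads, including $x$, are in $A(L)$.

In this event, $T$ is examined in the second round. We have $w\notin A(R_0)$, since all children of $w$ are dead. We have $w\in A(R_k)$, since $T$ contains a child of $w$. Thus one sample finds an edge from $w$ with probability at least $1/(8n^2)$, and the phase misses $w$ with probability at most $1/(10n^4)$.

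**End of the subroutine.** If no phase misses a head, then every remaining head has infinite weight. List the genes in the tree of $V_0$, each after its found child, and measure the profiles of all initial segments of this list. Heads in $A(\emptyset)$ have an edge to $V_0$, and Lemma 1 gives an edge from each other head.

Each sample uses at most $n+1$ profiles. Hence the subroutine takes $O(\log n)$ rounds and $O(n^4\log^2n)$ experiments.

**The two tasks.** For a gene $u$, start with $K=\emptyset$ and run the subroutine. If $u\notin W$, or the edge found from $u$ ends at $V_0$, stop. Otherwise add the endpoint of that edge to $K$ and repeat, for at most $d$ runs in total. By part 3 of Lemma 1, this finds all identifiable edges from $u$.

For the whole network, treat all genes in parallel. There are at most $n^4$ combinations of gene, run, phase and head, so the total failure probability is at most $1/10$. ∎

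## 6. Discussion and conclusions

The path blocking method of [2] does not need the DAG assumption to identify edges. Our results show that this assumption still has a large effect on the cost. For fixed $d\ge3$ and $3\le r\le n^{o(1)}$, the one-gene task on networks with feedback has exponent exactly $d$, the same as exhaustive search. On DAGs, $O(d\log n)$ rounds make the exponent independent of $d$.

The lower bound is a worst-case statement about procedures that rely on PB alone. A kinetic model could make the numerical value of the phenotype more informative, and the bound does not cover procedures that assume one. The upper bounds require complete knockouts and exact comparisons, and the DAG procedure knocks out many genes at once. We have studied only the existence of edges, not whether they represent activation or inhibition.

Two gaps remain. With feedback and $n^{o(1)}$ rounds, we have only shown that the exponent of the whole-network task lies between $d$ and $d+1$. For a sufficiently large polynomial budget, the exponent in our lower bound on rounds approaches $1/8$ as the fixed degree $d$ grows, while the upper bound has exponent $1/2$.
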